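\documentclass[11pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb, bm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbx}{\mathbf{x}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\MSE}{\operatorname{MSE}}
\numberwithin{equation}{section}

\begin{document}
\title[Cross-validation for $k$-NN regression]{An elementary proof of the
optimality of cross-validation in $k$-nearest neighbor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Azadkia proved that leave-one-out cross-validation selects a nearly optimal
number of neighbors in $k$-nearest neighbor regression with fixed design and
sub-Gaussian noise. Her proof rests on the Hanson--Wright inequality. We give
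a short, self-contained proof that uses neither this inequality nor any
matrices. Once its squares are expanded, the cross-validation error is an
average of sums of independent random variables, and the theorem follows by
convexity.
\end{abstract}
\maketitle

\section{Introduction}

Given observations $(\bbx_1,y_1),\ldots,(\bbx_n,y_n)\in\rr^d\times\rr$, the
$k$-nearest neighbor ($k$-NN) method estimates the regression function at a
point by averaging the responses at the $k$ closest design points. A larger
$k$ lowers the variance but may raise the bias, and the best compromise
depends on quantities that are not observed. Leave-one-out cross-validation
(LOOCV) predicts each response from the others and picks the $k$ with the
smallest total squared error.

Stone \cite{s77} established the universal consistency of $k$-NN regression.
Li proved that the cross-validated estimator is consistent \cite{li84} and,
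under further conditions, asymptotically optimal \cite{li87}. Azadkia
\cite{a19} obtained a finite-sample bound on the excess mean squared error of
the LOOCV choice, with no smoothness assumption on the regression function.

Hers is the only proof of this bound that we know. It writes the
cross-validation error as a quadratic form and estimates the operator and
Frobenius norms of its matrix by a geometric lemma of Stone. It then applies
the Hanson--Wright inequality \cite{rv13} to the part that is quadratic in the
noise, and Hoeffding's inequality to the linear part. One can shorten this
argument by deducing the Frobenius estimate from the operator estimate, but
the main work is still done by the Hanson--Wright inequality. Even the recent
proofs of that inequality, the elementary one of Ziemann \cite{z25} and the
sharp one of Sk\'orski \cite{sk27}, need a comparison with Gaussian variables,
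a diagonalization, and a special treatment of the diagonal terms.

This paper shows that only Stone's lemma needs to be kept. Expanding the
squared residuals gives terms that involve at most three observations each and
carry the weight $k^{-2}$. These terms can be sorted greedily into $O(k^2)$
classes so that the terms within a class are independent. The weight cancels
the number of classes, so the cross-validation error is, up to a factor that
does not depend on $k$, an \emph{average} of sums of independent variables. It
remains to bound the exponential moment of a single term, which takes one
application of Taylor's formula. Every step, including Stone's lemma, is
proved below.

The tools are classical. Averaging sums of independent variables is
Hoeffding's method for $U$-statistics \cite[Section 5]{h63}. Janson \cite{j04}
developed it for general sums by coloring a dependency graph, and Ke
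\cite{k26} has recently used edge colorings for incomplete $U$-statistics. The
geometric step is Stone's cone argument \cite{s77}; see also
\cite[Corollary 6.1]{gkkw02}. For the $k$-NN classifier, Celisse and
Mary-Huard \cite{cm18} used Hoeffding's method for a different purpose, to
reduce leave-$p$-out to leave-one-out. They handled the latter by a
generalized Efron--Stein inequality, and their bounds deteriorate as $k$
grows. Our contribution is the observation that, for squared loss, the method
applies to the leave-one-out error itself with no loss in $k$.

\section{Main result}

Let $n\ge2$, let $\bbx_1,\ldots,\bbx_n\in\rr^d$ be deterministic, and let
$m:\rr^d\to\rr$. We observe
\[
y_i=\mu_i+\epsilon_i,\qquad \mu_i:=m(\bbx_i),
\]
where the $\epsilon_i$ are independent, $\ee\epsilon_i=0$ and
$\ee\exp(\epsilon_i^2/K)\le2$ for some $K>0$. Write
$\bm\mu=(\mu_1,\ldots,\mu_n)$. For $1\le k\le n-1$, let $N_k(i)$ consist of
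the $k$ indices $j\ne i$ for which the Euclidean distance
$\|\bbx_j-\bbx_i\|$ is smallest.

Ties are broken at random, independently of the noise. If the design points
are distinct, any rule is allowed. If some are repeated, we use the standard
randomization of \cite{dgkl94}: draw independent uniform variables
$U_1,\ldots,U_n$ on $[0,1]$, and among points $\bbx_j$ equidistant from
$\bbx_i$ prefer those with smaller $|U_j-U_i|$. The rule is not specified in
\cite{a19}, but Remark \ref{ties} shows that repeated points require some such
convention. We use it only to obtain the bound \eqref{stone} below, on which
the proof in \cite{a19} also relies.

Put $\hat m_k(i):=k^{-1}\sum_{j\in N_k(i)}y_j$ and
\[
\MSE(k):=\frac1n\sum_{i=1}^n\ee\bigl(\mu_i-\hat m_k(i)\bigr)^2,
\qquad
f(k):=\frac1n\sum_{i=1}^n\bigl(y_i-\hat m_k(i)\bigr)^2,
\]
the expectation being over the noise. Let $k^*$ be a minimizer of $\MSE$, and
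let $\tilde k$, the LOOCV choice, be a minimizer of $f$.

\begin{theorem}\label{main}
There exist $A,B,C>0$, depending only on $d$ and $K$, such that for all
$t\ge0$,
\[
\pp\bigl(|\MSE(k^*)-\MSE(\tilde k)|\ge t\bigr)
\le n e^{-n\min\{At^2,Bt\}}+n e^{-Cn^2t^2/\|\bm\mu\|^2}.
\]
\end{theorem}

When $\bm\mu=0$, a fraction with denominator $\|\bm\mu\|^2$ is read as
$+\infty$. The theorem contains \cite[Theorem 2.1]{a19}, which has $4n$ in
place of each prefactor $n$ and assumes identically distributed noise. In
particular, if $\|\bm\mu\|^2=O(n)$, then the excess error of $\tilde k$ is
$O(\sqrt{(\log n)/n})$ in probability.

\section{Proof}

We condition on the tie-breaking, so that the sets $N_k(i)$ are deterministic.
Dividing the responses by $\sqrt K$ divides $f$, $\MSE$ and $\|\bm\mu\|^2$ by
$K$, so we may assume that $K=1$. We may also assume that $t>0$.

The first step is the usual comparison of minimizers, as in \cite{a19}. Since
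$\epsilon_i$ is centered and independent of $\hat m_k(i)$,
\[
g(k):=\ee f(k)=\MSE(k)+\frac1n\sum_{i=1}^n\ee\epsilon_i^2 .
\]
As $f(\tilde k)\le f(k^*)$, it follows that
\[
0\le \MSE(\tilde k)-\MSE(k^*)
\le \bigl[g(\tilde k)-f(\tilde k)\bigr]+\bigl[f(k^*)-g(k^*)\bigr].
\]
If the right side is at least $t$, then either $f(k^*)-g(k^*)\ge t/2$, or
$g(k)-f(k)\ge t/2$ for one of the $n-1$ values of $k$. A union bound over
these $n$ events reduces Theorem \ref{main} to the next lemma.

\begin{lemma}\label{tail}
There exist $A,B,C>0$, depending only on $d$, such that for every $k$, every
$t>0$ and either choice of sign,
\[
\pp\bigl(\pm(f(k)-g(k))\ge t/2\bigr)
\le\exp\bigl(-\min\{Ant^2,\ Bnt,\ Cn^2t^2/\|\bm\mu\|^2\}\bigr).
\]
\end{lemma}

Fix $k$, and let $\ct$ be the set of ordered triples $(i,j,l)$ with
$j,l\in N_k(i)$, where $j=l$ is allowed. Squaring the identity
$y_i-\hat m_k(i)=k^{-1}\sum_{j\in N_k(i)}(y_i-y_j)$, summing over $i$ and
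centering, we get
\begin{equation}\label{expand}
n\bigl(f(k)-g(k)\bigr)=\frac1{k^2}\sum_{T\in\ct}X_T,
\end{equation}
where for $T=(i,j,l)$,
\[
X_T:=(y_i-y_j)(y_i-y_l)-\ee\bigl[(y_i-y_j)(y_i-y_l)\bigr].
\]
We need one fact about the index set of this sum and one about its terms.

\begin{lemma}\label{classes}
There is an integer $L$, depending only on $d$, such that $\ct$ can be
partitioned into $Lk^2$ classes, some possibly empty, with no two triples in
the same class sharing an index.
\end{lemma}

\begin{lemma}\label{oneterm}
Let $T=(i,j,l)\in\ct$ and $M_T:=\max\{1,|\mu_i|,|\mu_j|,|\mu_l|\}$. Then
$\ee e^{\lambda X_T}\le e^{c\lambda^2M_T^2}$ for $|\lambda|\le1/24$, where
$c=10^4$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{tail}]
Let $\ct_1,\ldots,\ct_q$ be the classes of Lemma \ref{classes}, where
$q=Lk^2$, and let $S_r:=\sum_{T\in\ct_r}X_T$. Then \eqref{expand} becomes
\[
\frac nL\bigl(f(k)-g(k)\bigr)=\frac{S_1+\cdots+S_q}{q}.
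\]
The triples in a class are disjoint. Hence the terms of $S_r$ are independent,
and $\sum_{T\in\ct_r}M_T^2\le n+\|\bm\mu\|^2$. By convexity of the exponential
and Lemma \ref{oneterm}, for $0<\lambda\le1/24$,
\[
\ee e^{\pm\lambda n(f(k)-g(k))/L}
\le\frac1q\sum_{r=1}^q\prod_{T\in\ct_r}\ee e^{\pm\lambda X_T}
\le e^{c\lambda^2(n+\|\bm\mu\|^2)}.
\]
Choose
\[
\lambda=\min\Bigl\{\frac{t}{8cL},\ \frac1{24},\
\frac{nt}{8cL\|\bm\mu\|^2}\Bigr\},
\]
so that $c\lambda(n+\|\bm\mu\|^2)\le nt/(4L)$. Markov's inequality now bounds
the probability in the lemma by
\[
\exp\Bigl(-\frac{\lambda nt}{2L}+c\lambda^2(n+\|\bm\mu\|^2)\Bigr)
\le\exp\Bigl(-\frac{\lambda nt}{4L}\Bigr).
\]
This is the claim, with $A=C=1/(32cL^2)$ and $B=1/(96L)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{classes}]
Partition the unit sphere of $\rr^d$ into finitely many pieces of diameter
less than $1$, and let $\gamma$ be the number of pieces plus two. We first
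prove Stone's bound: for every $j$,
\begin{equation}\label{stone}
|\{i: j\in N_k(i)\}|\le\gamma k .
\end{equation}
Group the indices $i$ in this set with $\bbx_i\ne\bbx_j$ according to the
piece that contains the direction of $\bbx_i-\bbx_j$. In a nonempty group, let
$i$ maximize $\|\bbx_i-\bbx_j\|$, and let $l$ be any other member. The vectors
$u=\bbx_i-\bbx_j$ and $v=\bbx_l-\bbx_j$ satisfy
$2\langle u,v\rangle>\|u\|\|v\|\ge\|v\|^2$, so $\|u-v\|<\|u\|$. Thus $l$
precedes $j$ as a neighbor of $i$. It follows that $N_k(i)$ contains $j$ and
every member of the group other than $i$, so the group has at most $k$
members. The indices with $\bbx_i=\bbx_j$ form two more groups, according to
the sign of $U_i-U_j$. In these, if $i$ maximizes $|U_i-U_j|$, then every
other member again precedes $j$, now by the tie-breaking rule. This proves
\eqref{stone}.

A given index is the first entry of $k^2$ triples. By \eqref{stone}, it is the
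second entry of at most $\gamma k^2$ triples, and likewise the third. So, with
$L:=3(1+2\gamma)$, each triple shares an index with fewer than $Lk^2$ others.
Place the triples into $Lk^2$ classes one at a time. At each step, some class
contains no triple that shares an index with the current one, and we put it
there.
\end{proof}

\begin{proof}[Proof of Lemma \ref{oneterm}]
Write $X=X_T$, $M=M_T$, $s=\lambda^2M^2$ and
$R=\max\{1,|\epsilon_i|,|\epsilon_j|,|\epsilon_l|\}$, and note that
$\ee e^{R^2}\le e+6<9$. With $\xi=\epsilon_i-\epsilon_j$ and
$\eta=\epsilon_i-\epsilon_l$,
\[
X=(\mu_i-\mu_j)\eta+(\mu_i-\mu_l)\xi+\xi\eta-\ee[\xi\eta].
\]
Each noise variable has variance at most $1$, because $1+x^2\le e^{x^2}$, and
so $0\le\ee[\xi\eta]\le2$. Therefore $|X|\le8MR+6R^2$. Since
$8|\lambda|MR\le64s+R^2/4$ and $6|\lambda|\le1/4$, this gives
\[
|\lambda X|\le64s+R^2/2,\qquad
\lambda^2X^2\le196\,sR^4\le1568\,se^{R^2/2},
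\]
where the last step uses $R^4\le 8e^{R^2/2}$. By Taylor's formula,
$e^x\le1+x+\frac12x^2e^{|x|}$. As $\ee X=0$, we conclude that
\[
\ee e^{\lambda X}\le1+784\,se^{64s}\,\ee e^{R^2}
\le(1+7056s)e^{64s}\le e^{cs}.\qedhere
\]
\end{proof}

The proof of Theorem \ref{main} is now complete. The following remark is not
part of it, and only explains the convention on ties.

\begin{remark}\label{ties}
If points may be repeated and each $i$ breaks its ties uniformly and
independently of the others, the theorem is false, even with the prefactors
$4n$. Take $d=1$, standard normal noise, $\bbx_1=\cdots=\bbx_{n-2}=0$,
$\bbx_{n-1}=\bbx_n=1$ and $m(x)=2\sqrt n\,x$. Then $\|\bm\mu\|^2=8n$ and
$\MSE(1)=1$. For $k\ge2$ the squared bias at each of the last two points is at
least $n$, so $\MSE(k)\ge2$. The theorem with $t=1$ would thus make
$\pp(\tilde k\ne1)$ exponentially small in $n$. However, the three independent
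events
\begin{gather*}
\bigl\{N_1(i)=\{1\}\text{ for }2\le i\le\lceil\sqrt n\rceil+1\bigr\},\\
\bigl\{n^{1/3}\le\epsilon_1\le n^{1/3}+1\bigr\},\qquad
\bigl\{\epsilon_2^2+\cdots+\epsilon_n^2\le2n\bigr\}
\end{gather*}
occur together with probability at least $e^{-O(n^{2/3})}$. When they do, the
inequality $(\epsilon_1-\epsilon_i)^2\ge\epsilon_1^2/2-\epsilon_i^2$ gives
$f(1)\ge n^{1/6}/2-2$, whereas $f(n-1)\le\frac4n\sum_iy_i^2=O(1)$. Hence
$\tilde k\ne1$ on their intersection for all large $n$, a contradiction.
\end{remark}

\end{document}
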